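# A Short Proof of Asymptotic Normality for Inverse Probability Weighting with Functional Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kurisu, Otsu, and Xu (2025) state that the inverse probability weighting estimator of the average treatment effect is $\sqrt n$-consistent and asymptotically normal when the propensity score is a leave-one-out kernel regression on a functional covariate. This article gives a short, self-contained proof. It works under their unconfoundedness, overlap, small ball, smoothness, and bandwidth conditions, read uniformly in the covariate. A single fourth-moment bound replaces the uniform convergence theory of the kernel estimator. The outcome needs only a finite variance, and the outcome regressions need no smoothness. Centering at the true effect requires a sufficiently high kernel order, and a counterexample shows that the order in their bias bound can be one too low. For lower orders, we prove asymptotic normality after subtracting an explicit bias.

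**Keywords:** Average treatment effect; Functional data; Kernel smoothing; Semiparametric estimation

## 1. Introduction

Weighting by an estimated propensity score is a standard way to remove confounding. With Euclidean covariates, Hirano, Imbens, and Ridder (2003) showed that a nonparametric first stage lets the inverse probability weighting (IPW) estimator of the average treatment effect (ATE) attain the bound of Hahn (1998). Kernel first stages were studied by Ichimura and Linton (2005) and Li, Racine, and Wooldridge (2009). Kurisu, Otsu, and Xu (2025, KOX hereafter) carried this theory over to a covariate in a semi-normed function space.

This article is about the proof of their main result, Theorem 1. KOX first derive a uniform convergence rate for kernel weighted sums from a covering number condition, following Ferraty et al. (2010). They combine it with bias bounds, applied to four regression functions, to obtain a uniform $o_p(n^{-1/4})$ rate for the first stage, and then use a U-statistic argument. (This account follows their main text; their supplement was not available for this article.)

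The proof given here needs no uniform convergence rate for the estimator. An exact identity splits each estimated weight into a deterministic function of the covariate, a linear error, and a quadratic error. The sum of the fourth powers of the first-stage errors at the sample points tends to zero under the bandwidth condition of KOX. This one fact keeps every denominator away from zero and also removes the quadratic error. The linear error is then handled by a second-moment calculation. We use no covering, truncation, or exponential inequality, and we bound the bias of only one function. The only limit theorem needed is the classical central limit theorem.

The closest argument known to us is that of Delyon and Portier (2016), for averages weighted by the reciprocal of a Euclidean kernel density estimator. They also expand around the smoothed denominator and isolate a degenerate U-statistic, a device they attribute to Vial. They control the denominators by uniform convergence of the density estimator, and the projection by smoothness of the integrand. Neither is needed here.

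The other ingredients are classical. Our second-moment calculation is a form of the projection argument of Hoeffding (1948) and Powell, Stock, and Stoker (1989). Proposition 1 is the usual approximate identity argument, familiar in nonparametric regression from Stone (1977). Proposition 2 is the higher-order kernel calculation of KOX with a corrected count of moments. For imputation estimators, Lin and Han (2022) and Han and Ding (2026) likewise identify the influence function through mean square convergence of weights. Our contribution is to combine these tools so that the fourth-moment bound does all the nonlinear work.

Section 2 defines the estimator, and Section 3 states the assumptions and results. Section 4 shows by example that the condition on the kernel order cannot be lowered in general. The Appendix contains all proofs.

## 2. Setup and Estimator

Let $S_i=(D_i,Y_i,X_i)$, $i=1,\dots,n$, be copies of $S=(D,Y,X)$. Here $D\in\{0,1\}$ is the treatment, $Y=DY(1)+(1-D)Y(0)$ is the outcome, and $X$ has law $P$ on a set $\mathcal X$ with semi-norm $\|\cdot\|$. As in Theorem 1 of KOX, there are no additional Euclidean covariates.

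We give $\mathcal X$ the Borel $\sigma$-field of the semi-norm. Points at distance zero are then indistinguishable, so conditioning on $X=x$ is what KOX write as conditioning on $\|X-x\|=0$. Put
$$
p(x)=\mathbb P(D=1\mid X=x),\qquad m_d(x)=\mathbb E[Y\mid X=x,D=d],\qquad \tau=m_1-m_0 .
$$

**Assumption 1.** $D$ is independent of $(Y(0),Y(1))$ given $X$, and $c\le p\le 1-c$ for some $c>0$.

The ATE is then $\theta=\mathbb E[Y(1)-Y(0)]=\mathbb E[\tau(X)]$. Its IPW estimator is
$$
\hat\theta=\frac1n\sum_{i=1}^n\left[\frac{D_iY_i}{\hat p(X_i)}-\frac{(1-D_i)Y_i}{1-\hat p(X_i)}\right],
\qquad
\hat p(X_i)=\frac{\sum_{j\ne i}D_jK(\|X_j-X_i\|/h)}{\sum_{j\ne i}K(\|X_j-X_i\|/h)} .
$$
The kernel $K$ may take negative values, and no trimming is applied. If a denominator vanishes, $\hat\theta$ is defined arbitrarily. The proof shows that this happens with probability tending to zero.

## 3. Asymptotic Theory

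### 3.1. Population Kernel Averages

Let $F(x,s)=\mathbb P(\|X-x\|\le s)$, and let $\varphi(h)=C_\varphi h^\alpha$ with $C_\varphi>0$ and an integer $\alpha\ge2$. Define
$$
k(x,y)=\frac{K(\|x-y\|/h)}{\varphi(h)},\qquad T_hg(x)=\mathbb E[k(x,X)g(X)] .
$$
Throughout, $C$ denotes a finite constant that is free of $n$ and $x$ and may change between occurrences.

**Assumption 2.**

(i) The $S_i$ are iid, $\mathcal X$ is separable, and $\mathbb E[Y^2]<\infty$.

(ii) $\sup_xF(x,h)\le C\varphi(h)$ for small $h$.

(iii) $K$ is bounded, measurable, and zero outside $[0,1]$. For some integer $q\ge\alpha+1$, we have $\int z^\ell K(z)\,dz=0$ for $\ell=\alpha,\dots,q-1$.

(iv) As $h\to0$, $T_h1\to b$ uniformly, for a function $b$ with $\inf_x|b(x)|>0$.

(v) $h\to0$ and $n\varphi(h)^2\to\infty$ as $n\to\infty$.

**Assumption 3.** Let $\gamma>0$, and let $\gamma_0$ be the integer with $\gamma_0<\gamma\le\gamma_0+1$. The function
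$$
\psi_x(s)=\mathbb E\big[p(X)-p(x)\,\big|\,\|X-x\|=s\big]
$$
vanishes at $0$ and has $\gamma_0$ derivatives on $[0,1]$, the last being $(\gamma-\gamma_0)$-Hölder. The derivatives and the Hölder constant are bounded uniformly in $x$. For small $h$ and all $x$,
$$
\left|\int\psi_x(s)K(s/h)\,F(x,ds)\right|\le C\left|\int\psi_x(s)K(s/h)\,d\varphi(s)\right| . \tag{3.1}
$$

These conditions are a part of those in Theorem 1 of KOX. We read their Hölder condition and their relations "$\sim$" as uniform in $x$, with a nonzero limiting ratio in the first relation of their (4.4). This is how they are used in their Proposition 2, whose conclusions are uniform and whose limit is nonzero.

The correspondence is as follows. Parts (i)–(iii) of our Assumption 2 follow from their Assumption 2(i)–(iv). Part (iv) is the first relation in their (4.4), because
$$
\int K(s/h)\,d\varphi(s)=\alpha\varphi(h)\int z^{\alpha-1}K(z)\,dz
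$$
and they assume that the last integral is nonzero. Thus $b$ is a nonzero multiple of their function $\bar f$. Part (v) is among their bandwidth conditions. Our Assumption 3 is theirs for $g=p$ alone, with their (4.5) weakened to the inequality (3.1).

We need two deterministic facts. The first says that $T_h$ acts in the limit as multiplication by $b$.

**Proposition 1.** *Under Assumption 2, if $g_n\to g$ in $L^2(P)$, then $T_hg_n\to bg$ in $L^2(P)$.*

The second concerns $p_h=T_hp/T_h1$, the population version of $\hat p$.

**Proposition 2.** *Under Assumptions 2 and 3, $\sup_x|p_h(x)-p(x)|=O(h^\kappa)$, where $\kappa=\min\{\gamma,\,q-\alpha+1\}$.*

In particular, $\kappa=\gamma$ exactly when $q\ge\alpha+\gamma_0$.

### 3.2. Limit Distribution of the Weighting Estimator

Define the influence function and the smoothing bias by
$$
\xi(S)=\tau(X)-\theta+\frac{\{D-p(X)\}\{Y-m_D(X)\}}{p(X)\{1-p(X)\}},
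$$
$$
\beta_h=\mathbb E\left[\left\{\frac{m_1(X)}{p_h(X)}+\frac{m_0(X)}{1-p_h(X)}\right\}\{p(X)-p_h(X)\}\right].
$$
The fraction in $\xi$ has mean zero given $(X,D)$. Hence $\xi(S)$ has mean zero and variance
$$
V=\mathbb E\left[\frac{\sigma^2(X,D)\{D-p(X)\}^2}{p^2(X)\{1-p(X)\}^2}\right]+\operatorname{var}(\tau(X)),
$$
where $\sigma^2(x,d)=\operatorname{var}(Y\mid X=x,D=d)$. This is the variance in KOX, and it equals the bound of Hahn (1998).

**Theorem 1.** *Suppose that Assumptions 1–3 hold.*

*(i) We have $\beta_h=O(h^\kappa)$ and*
$$
\sqrt n(\hat\theta-\theta-\beta_h)=\frac1{\sqrt n}\sum_{i=1}^n\xi(S_i)+o_p(1)\xrightarrow{d}N(0,V).
$$

*(ii) If also $q\ge\alpha+\gamma_0$ and $nh^{2\gamma}\to0$, then $\sqrt n(\hat\theta-\theta)\xrightarrow{d}N(0,V)$.*

Part (ii) is Theorem 1 of KOX with the kernel order made explicit. Their theorem imposes only $q\ge\alpha+1$, and the bias bound behind it, their Proposition 2, asks for $q\ge\max\{\alpha+1,\alpha+\gamma_0-1\}$. Section 4 shows that neither suffices. Part (i) covers every order they allow. It shows that their conclusion holds if and only if $\sqrt n\beta_h\to0$.

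**Remark 1 (Conditions not used).** The proof does not use moments of $Y$ above the second, bounded conditional moments, regularity of $K$ beyond boundedness, the second relation in (4.4) of KOX, or their Assumption 3 for $p^2$, $\tau p$, and $m_0$. Their covering number bound is also unused. That omission shortens the proof without widening its scope, since a polynomial lower bound on small ball probabilities already gives polynomial covering numbers. We do not treat their results on variance estimation and the bootstrap.

## 4. An Illustration: The Order of the Kernel

Let $X$ be uniform on the unit sphere $\mathcal X$ of a three-dimensional subspace of $L^2[0,1]$, and fix $e\in\mathcal X$. Set
$$
p(x)=\tfrac12+\tfrac14\langle x,e\rangle,\qquad Y(d)=d+\varepsilon,
$$
where $\varepsilon\sim N(0,1)$ is independent of $(X,D)$. Take
$$
K(z)=\tfrac32(1-z)(3-5z)\,\mathbb I\{0\le z\le1\},\qquad h=n^{-1/5}.
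$$

**Proposition 3.** *This design meets the conditions of Theorem 1 and Proposition 2 of KOX with $\alpha=2$, $\gamma=3$, and $q=3=\alpha+\gamma_0-1$. Nevertheless, $\sqrt n(\hat\theta-\theta)\to+\infty$ in probability.*

The polar factor $z^{\alpha-1}$ shifts the Taylor term of degree $\gamma_0$ to the kernel moment of degree $\alpha+\gamma_0-1$. That moment does not vanish when $q=\alpha+\gamma_0-1$.

## Appendix: Proofs

We take $n$ large throughout. The function $k$ is symmetric and vanishes when $\|x-y\|>h$. By Assumption 2(ii) and (iii),
$$
|k|\le C/\varphi(h),\qquad \sup_x\mathbb E|k(x,X)|\le C. \tag{A.1}
$$
In particular, $b$ is bounded.

### A.1. Proof of Proposition 1

Write $\|\cdot\|_P$ for the $L^2(P)$ norm. By the Cauchy–Schwarz inequality and (A.1),
$$
\{T_hg(x)\}^2\le C\,\mathbb E\big[|k(x,X)|\,g(X)^2\big].
$$
Integrating over $x$ and using the symmetry of $k$ gives $\|T_hg\|_P\le C\|g\|_P$.

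If $f$ is bounded and Lipschitz, then $|T_hf-f\,T_h1|\le C\operatorname{Lip}(f)\,h$, so $T_hf\to bf$ uniformly. Therefore
$$
\limsup_n\|T_hg_n-bg\|_P\le C\|g-f\|_P .
$$
It remains to note that bounded Lipschitz functions are dense in $L^2(P)$. Indeed, $P$ is inner regular with respect to closed sets, and the indicator of a closed set $A$ is the pointwise limit of $\max\{0,1-j\operatorname{dist}(\cdot,A)\}$ as $j\to\infty$. ∎

### A.2. Proof of Proposition 2

Conditioning on $\|X-x\|$ gives
$$
T_h1(x)\,\{p_h(x)-p(x)\}=\frac1{\varphi(h)}\int\psi_x(s)K(s/h)\,F(x,ds). \tag{A.2}
$$
By Assumption 2(iv), (3.1), and the substitution $s=hz$,
$$
|p_h(x)-p(x)|\le C\left|\int_0^1\psi_x(hz)\,z^{\alpha-1}K(z)\,dz\right| .
$$
With $r=\min\{\gamma_0,q-\alpha\}$, Taylor's formula gives $\psi_x(s)=\sum_{\ell=1}^rc_\ell(x)s^\ell+O(s^\kappa)$ uniformly in $x$. Each monomial integrates to zero, because $\alpha\le\alpha-1+\ell\le q-1$. The remainder contributes $O(h^\kappa)$. ∎

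### A.3. Proof of Theorem 1

We begin with the treated arm. Put
$$
W_i=D_iY_i,\qquad a_h=T_hp=p_h\,T_h1,\qquad \lambda(S)=m_1(X)\left\{1-\frac D{p(X)}\right\}.
$$
Then $\mathbb E[W_i\mid X_i]=(pm_1)(X_i)$ and $\mathbb E\lambda(S)=0$. By overlap, $m_1(X)$ and $\lambda(S)$ are square integrable. By Proposition 2 and Assumption 2(iv), $p_h\to p$ and $a_h\to pb$ uniformly. Hence $c/2\le p_h\le1-c/2$, and $|a_h|$ is bounded away from zero.

**Step 1: An exact identity.** For $j\ne i$, define
$$
u_{ij}=\frac{k(X_i,X_j)D_j}{a_h(X_i)}-1,\qquad
v_{ij}=\frac{k(X_i,X_j)}{a_h(X_i)}\left\{1-\frac{D_j}{p_h(X_i)}\right\},
$$
and let $\bar u_i$ and $\bar v_i$ be their averages over $j\neq i$. Given $S_i$, the pairs $(u_{ij},v_{ij})$ are iid. They have mean zero by the definitions of $a_h$ and $p_h$.

Up to a common nonzero factor, the numerator of $\hat p(X_i)$ is $1+\bar u_i$ and its denominator is $\bar v_i+(1+\bar u_i)/p_h(X_i)$. Both are positive when $|\bar u_i|,|\bar v_i|\le1/4$, and then
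$$
\frac1{\hat p(X_i)}=\frac1{p_h(X_i)}+\bar v_i-\frac{\bar u_i\bar v_i}{1+\bar u_i}. \tag{A.3}
$$

**Step 2: The denominators and the quadratic term.** Let $w$ stand for $u$ or $v$. By (A.1), $|w_{ij}|\le C/\varphi(h)$ and $\mathbb E[|w_{ij}|\mid S_i]\le C$. Therefore
$$
\mathbb E[w_{ij}^2\mid S_i]\le C/\varphi(h),\qquad \mathbb E[w_{ij}^4\mid S_i]\le C/\varphi(h)^3 . \tag{A.4}
$$
An average of $N$ iid centered variables with second and fourth moments $\mu_2$ and $\mu_4$ has fourth moment at most $\mu_4/N^3+3\mu_2^2/N^2$. Since $n\varphi(h)\to\infty$, the sum $M_n=\sum_i(\bar u_i^4+\bar v_i^4)$ satisfies
$$
\mathbb E M_n\le Cn\left\{\frac1{(n\varphi(h))^3}+\frac1{(n\varphi(h))^2}\right\}\le\frac C{n\varphi(h)^2}\to0 .
$$
Thus $M_n\le4^{-4}$ with probability tending to one. On this event (A.3) holds for every $i$, and the Cauchy–Schwarz inequality gives
$$
\left|\frac1{\sqrt n}\sum_i\frac{W_i\bar u_i\bar v_i}{1+\bar u_i}\right|
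\le2\left(\frac1n\sum_iW_i^2\right)^{1/2}M_n^{1/2}=o_p(1). \tag{A.5}
$$

**Step 3: The linear term.** Put $G_{ij}=W_iv_{ij}-\lambda(S_j)$, so that
$$
\Delta_n:=\frac1n\sum_i\{W_i\bar v_i-\lambda(S_i)\}=\frac1{n(n-1)}\sum_{i\ne j}G_{ij}.
$$
Because $\mathbb E[G_{ij}\mid S_i]=0$, we have $\mathbb E[G_{ij}G_{i'j'}]=0$ unless $j'=j$ or $(i',j')=(j,i)$. Among the remaining terms, $n(n-1)(n-2)$ have $j'=j$ and $i'\ne i$, and each of these equals $\mathbb E[(\mathbb E[G_{12}\mid S_2])^2]$. The other $2n(n-1)$ are each at most $\mathbb E[G_{12}^2]$. Hence
$$
n\,\mathbb E[\Delta_n^2]\le\mathbb E\big[(\mathbb E[G_{12}\mid S_2])^2\big]+\frac{2\,\mathbb E[G_{12}^2]}{n-1}. \tag{A.6}
$$
By (A.4) and $\mathbb E[Y^2]<\infty$, the last term is $O(1/(n\varphi(h)))=o(1)$. For the first term, the symmetry of $k$ gives
$$
\mathbb E[W_1v_{12}\mid S_2]=T_h\!\left(\frac{pm_1}{a_h}\right)(X_2)-D_2\,T_h\!\left(\frac{pm_1}{a_hp_h}\right)(X_2).
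$$
The two arguments of $T_h$ converge in $L^2(P)$ to $m_1/b$ and $m_1/(bp)$. By Proposition 1, the right-hand side converges in mean square to $\lambda(S_2)$. So the first term in (A.6) also tends to zero, and
$$
\Delta_n=o_p(n^{-1/2}). \tag{A.7}
$$

**Step 4: Conclusion.** The iid variables $W_i\{1/p_h(X_i)-1/p(X_i)\}$ have mean
$$
\beta_{1,h}=\mathbb E\big[\{m_1(p-p_h)/p_h\}(X)\big]
$$
and variance $o(1)$. Their average is therefore $\beta_{1,h}+o_p(n^{-1/2})$. Combining this with (A.3), (A.5), and (A.7) yields
$$
\frac1n\sum_i\frac{D_iY_i}{\hat p(X_i)}
=\frac1n\sum_i\left[m_1(X_i)+\frac{D_i\{Y_i-m_1(X_i)\}}{p(X_i)}\right]+\beta_{1,h}+o_p(n^{-1/2}).
$$

The same argument applies with $(D,p,p_h,\hat p,m_1)$ replaced by $(1-D,1-p,1-p_h,1-\hat p,m_0)$. The bias is then $\beta_{0,h}=\mathbb E[\{m_0(p_h-p)/(1-p_h)\}(X)]$, and $\beta_{1,h}-\beta_{0,h}=\beta_h$. Subtracting the two expansions gives
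$$
\hat\theta-\theta-\beta_h=\frac1n\sum_i\xi(S_i)+o_p(n^{-1/2}).
$$
The central limit theorem gives the limit in (i), and Proposition 2 gives $\beta_h=O(h^\kappa)$. Under the conditions of (ii), $\kappa=\gamma$, so $\sqrt n\beta_h\to0$. ∎

### A.4. Proof of Proposition 3

For each $x\in\mathcal X$, the variable $\langle X,x\rangle=1-\|X-x\|^2/2$ is uniform on $[-1,1]$. Hence $F(x,s)=s^2/4$ at all relevant radii $s\le1$. With $\varphi(h)=h^2/4$ and $f=\bar f=1$, conditions (4.3)–(4.5) of KOX hold as equalities.

The covering numbers of the sphere grow polynomially, $1/4\le p\le3/4$, and $Y$ has bounded conditional moments of every order. The kernel is Lipschitz on $[0,\infty)$ and smooth on $(0,1)$. Its moments of degrees $0,1,2,3$ are $1,\ 1/8,\ 0,\ -1/40$, so $q=3$. The bandwidth satisfies $nh^6\to0$ and $n\varphi(h)^2\to\infty$.

To check smoothness, write $t=\langle x,e\rangle$ and $\rho=1-s^2/2$. Given $\|X-x\|=s$, rotational symmetry shows that $\langle X,e\rangle$ has mean $\rho t$ and second moment $\rho^2t^2+(1-\rho^2)(1-t^2)/2$. Since $\tau=1$ and $m_0=0$, the four functions $\psi_g$ of KOX are polynomials in $s$ with bounded coefficients, and they vanish at $0$. Their Assumption 3 therefore holds with $\gamma=3$ and $\gamma_0=2$.

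In particular, $\psi_x(s)=-ts^2/8$, and (A.2) gives
$$
p_h(x)-p(x)=-\frac{th^2}8\cdot\frac{\int z^3K(z)\,dz}{\int zK(z)\,dz}=\frac{th^2}{40}.
$$
Since $m_1=1$ and $m_0=0$,
$$
\frac{\beta_h}{h^2}\to-\frac1{40}\cdot\frac12\int_{-1}^1\frac{4t}{2+t}\,dt=\frac{\log3-1}{10}>0 .
$$
Thus $\sqrt n\beta_h$ is positive and grows like $n^{1/10}$. Theorem 1(i) completes the proof. ∎
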